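\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\ctA}{\tilde{\mathcal A}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\clip}{\operatorname{clip}}

\title{The Optimal Error for Incomplete Tensor Linear Systems\\ under Arbitrary Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

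\begin{document}
\maketitle

\begin{abstract}
Ma, Needell and Xue solve t-product systems $\cA*\cX=\cB$ with a partly observed $\cA$ by stochastic gradient descent, for missing data models that admit a certain correction tensor. We determine which patterns of missing data allow a solution, and how accurate it can be, when the $m$ rows come from an unknown, well-conditioned, cyclically stationary distribution. For every fixed mask $\cD$, the minimax squared error of the least squares solution is of order $\min\{1,H\}$, where $H$ is the largest sum of reciprocals over a column slice of $\cD^T*\cD$. There are no logarithmic factors or sample size conditions, and a one-pass algorithm attains the bound. For consistent systems we classify all missing data models in which the row masks are i.i.d.\ and independent of the data. The optimal squared error is exponentially small, of order $1/m$, of order $1/\sqrt m$, or of order one, according to an explicit rule on the support of the model. The rate $1/\sqrt m$ cannot occur for matrices.
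\end{abstract}

\noindent\textbf{Keywords:} t-product, missing data, tensor linear systems, minimax rates

\noindent\textbf{MSC Classification:} 15A69, 65F20, 62C20, 62J05

\section{Introduction}

Multichannel recordings and videos are naturally stored as third-order tensors, and the t-product~\cite{KM} lets such tensors act as linear operators. The resulting systems $\cA*\cX=\cB$ can be solved by Kaczmarz~\cite{MM}, sketch-and-project~\cite{TYZL} and frontal slice methods~\cite{LM}, provided that $\cA$ is known.

Recently, Ma, Needell and Xue~\cite{MNX} studied the case in which part of $\cA$ is missing, extending the matrix method of~\cite{MN}. They correct the stochastic gradient with a tensor $\cC$ of zeros and ones, prove convergence whenever a suitable $\cC$ exists, and construct $\cC$ for three missing data models. This sufficient condition leaves open the question behind it: \emph{for which patterns of missing data can the system be solved, and how accurately?} The fraction of observed entries does not decide the matter. We will see that about $\sqrt n$ of the $n$ frontal slices can be enough, while half of them can be useless.

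In this paper, we answer the question for rows drawn from an unknown cyclically stationary distribution, a class that contains the Gaussian tensors used in the experiments of~\cite{MNX}. The contributions are the following.

\begin{enumerate}
\item For \emph{every} fixed mask, we find the minimax error of the least squares solution up to constant factors (Theorem~\ref{thm:ls}). To our knowledge this is new even for matrices, where matching bounds were known for balanced masks and for masks with boundedly many blocks~\cite{RB}.

\item Consistent systems obey a different formula. We prove the upper bound for every mask, and the matching lower bound when each row misses a constant fraction of its entries (Theorem~\ref{thm:cons}). We then classify all missing data models, with no restriction on that fraction (Theorem~\ref{thm:class}). Some consistent systems can be solved although the least squares problem cannot, and their optimal rate can be $m^{-1/2}$.

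\item For the three models of~\cite{MNX}, with $\ell$ column slices and observation probability $p$, the optimal error is $\ell/(mp^2)$ (Corollary~\ref{cor:three}). On Gaussian data, the guarantee of~\cite{MNX} is at best of order $\ell^2n^2/(mp^3)$. We also extend Theorem~\ref{thm:ls} to all products defined by an orthogonal transform (Theorem~\ref{thm:transform}), a direction proposed in~\cite{MNX}.
\end{enumerate}

\textbf{Organization.} We finish this section by fixing notation and stating the problem. Section~\ref{sec:results} contains the algorithms and the main results, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:examples} treats examples and other products. Three technical lemmas are proved in the Appendix.

\subsection{Background on Tensors}

\textbf{Notation.} We write $[m]=\{0,\dots,m-1\}$. A tensor $\cA\in\R^{m\times\ell\times n}$ has row slices (or rows) $\cA_{i::}$, column slices $\cA_{:j:}$, frontal slices $\cA_{::t}$ and tubes $\cA_{ij:}$. The third index is read modulo $n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar or vector $\xi$, we put $\|\xi\|_r=(\E\|\xi\|^r)^{1/r}$. The entrywise product is $\circ$.

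\begin{definition}[t-product, transpose]
For $\cA\in\R^{m\times\ell\times n}$ and $\cX\in\R^{\ell\times q\times n}$,
\[
(\cA*\cX)_{iks}=\sum_{j,t}\cA_{ijt}\cX_{jk(s-t)},\qquad (\cA^T)_{jis}=\cA_{ij(-s)}.
\]
In particular, $(\cA^T*\cB)_{jks}=\sum_{i,t}\cA_{ijt}\cB_{ik(t+s)}$.
\end{definition}

\begin{definition}[Fourier slices]
For an $n$th root of unity $\omega$, let $\cT(\omega)=\sum_s\cT_{::s}\,\omega^s$. Then
\[
(\cA*\cX)(\omega)=\cA(\omega)\cX(\omega),\qquad \cA^T(\omega)=\cA(\omega)^*,\qquad \|\cT\|^2=\frac1n\sum_\omega\|\cT(\omega)\|_F^2 .
\]
\end{definition}

\subsection{Tensor Linear Systems with Missing Data}

We observe $\cB\in\R^{m\times q\times n}$, a mask $\cD\in\{0,1\}^{m\times\ell\times n}$, and $\ctA=\cD\circ\cA$. The pairs $(\cA_{i::},\cB_{i::})$ are i.i.d.\ with an unknown law, and we seek
\[
\cX_\star=\operatorname*{argmin}_{\cX}\ \E\|\cA_{i::}*\cX-\cB_{i::}\|^2 .
\]
The system is \emph{consistent} if $\cA*\cX_\star=\cB$ almost surely. This is the case studied in~\cite{MNX}.

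The mask is either fixed, or random and independent of $(\cA,\cB)$. A \emph{missing data model} is any probability distribution $\mu$ on $\{0,1\}^{1\times\ell\times n}$, from which the rows of $\cD$ are drawn independently. Each model of~\cite{MNX} splits a row into $K$ blocks of equal size and reveals them independently with probability $p$. The blocks are
\begin{enumerate}
\item single entries (uniform model),
\item groups of tubes (column block model), or
\item frontal slices (frontal slice model).
\end{enumerate}

\section{Optimal Solvers for Tensors with Missing Data}\label{sec:results}

For $n=q=1$ our problem is linear regression with missing covariates. Corrected moment estimators were analyzed in~\cite{LW,WWBS}, and averaged SGD in~\cite{SBDJ}. Two observed entries per row are necessary and sufficient for learning~\cite{BHK}. The closest work is that of Risebrow and Berrett~\cite{RB}. They prove matching bounds when all pairs of covariates are observed together comparably often, and when the covariates form a bounded number of blocks. They also treat sparsity, unlabelled data and the noise level, which we do not.

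Several ingredients below are classical. Dividing each sum of products by its number of observed terms appears in~\cite{Glasser}, and in~\cite{Parzen} for time series. Covering all lags with few positions is the principle behind sparse rulers in Toeplitz covariance estimation~\cite{ELMM}. Indefinite moment estimates are repaired by a projection in~\cite{DZ}, and reverse regression is a standard tool for errors in variables~\cite{KL}. Our lower bounds develop an idea used in~\cite{WWBS}: change the covariance of a rarely observed pair while keeping the covariances with the response fixed.

When the mask is fixed, some assumption must tie the hidden entries to the visible ones. We fix $\kappa\ge3$ and assume the following about the row $\cZ=[\cA_{i::}\ \ \cB_{i::}]$, viewed as an $(\ell+q)\times n$ array.

\begin{assumption}\label{as:stat}
The moments $\E[\cZ_{jt}\cZ_{k(t+s)}]$ do not depend on $t$. The tensor $\cS=\frac1n\E[\cA_{i::}^T*\cA_{i::}]$ satisfies $\kappa^{-1}I\preceq\cS(\omega)\preceq\kappa I$ for all $\omega$.
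\end{assumption}

\begin{assumption}\label{as:mom}
Let $z$ list the entries of $\cZ$ and let $\Gamma=\E zz^T$. For every real matrix $Q$,
\[
\|z^TQz-\E z^TQz\|_4\le\kappa\,\|\Gamma^{1/2}Q\Gamma^{1/2}\|_F .
\]
\end{assumption}

Centered Gaussian rows satisfy Assumption~\ref{as:mom} in every dimension, since $\E(\sum_j\lambda_j(\xi_j^2-1))^4\le60\|\lambda\|^4$ for independent standard normal $\xi_j$. Any law with finite eighth moments satisfies it for some $\kappa$. Section~\ref{sec:shift} explains why stationarity is not needed for shift-invariant models.

Let $\cG=\frac1n\E[\cA_{i::}^T*\cB_{i::}]$, so that $\cS*\cX_\star=\cG$. We fix the scale by requiring $\frac1n\E\|\cB_{i::}\|^2\le1$, which implies $\|\cX_\star\|^2\le\kappa$. The \emph{minimax error} is
\[
\Risk=\inf_{\hat\cX}\ \sup\ \E\|\hat\cX-\cX_\star\|^2 ,
\]
where $\hat\cX$ is any function of $(\ctA,\cB,\cD)$ and the supremum is over all laws satisfying these conditions. Restricting the supremum to consistent systems defines $\Risk_0$. The estimate $\hat\cX=0$ shows that $\Risk_0\le\Risk\le\kappa$. Unless we say otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$.

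\begin{definition}[Lagged counts]
Let $\cN=\cD^T*\cD$. Thus $\cN_{jks}$ counts the occasions on which an entry of tube $j$ and the entry of tube $k$ lying $s$ slices later are seen in the same row. With $1/0=\infty$, put
\[
h_{jk}=\min\Big\{1,\sum_{s\in[n]}\frac1{\cN_{jks}}\Big\},\qquad H=\max_k\sum_jh_{jk}.
\]
The matrix $(h_{jk})$ is symmetric. For $\ell\ge2$, number the columns so that $h_{00}$ is its largest diagonal entry, and put
\[
g=\max_{j,k\ne0}h_{jk},\qquad H_0=\max_k\sum_{j\ne k}h_{jk}+\sqrt{h_{00}\,g}.
\]
\end{definition}

The tensor $\cN$ generalizes the correction tensor of~\cite{MNX}: in each of the three models, $\E\cN/(mn)$ equals $p$ where $\cC=1$ and $p^2$ where $\cC=0$. We use the realized counts and set, with $0/0=0$,
\[
\hat\cS_{jks}=\frac{(\ctA^T*\ctA)_{jks}}{\cN_{jks}},\qquad \hat\cG_{jks}=\frac{(\ctA^T*\cB)_{jks}}{\cN_{jj0}} .
\]

Both algorithms treat each frequency $\omega$ and each column of $\cB$ separately. Having fixed these, let $x,\gamma,\hat\gamma$ be the corresponding columns of $\cX_\star(\omega),\cG(\omega),\hat\cG(\omega)$. Let $b_i$ be the corresponding entry of $\cB_{i::}(\omega)/\sqrt n$, and put
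\[
y_i=\cA_{i::}(\omega)/\sqrt n,\quad \Sigma=\cS(\omega),\quad \hat\Sigma=\hat\cS(\omega),\quad \beta=\E|b_i|^2,\quad \hat\beta=\frac1m\sum_i|b_i|^2 .
\]
Then $\Sigma=\E y_i^*y_i$, $\gamma=\E y_i^*b_i=\Sigma x$, and $x^*\Sigma x\le\beta$, with equality for consistent systems. For a Hermitian matrix $M$, let $\clip(M)$ be obtained by raising all eigenvalues below $1/(2\kappa)$ to $1/(2\kappa)$.

\begin{algorithm}[ht]
\caption{Least squares from lagged counts}\label{alg:ls}
\begin{algorithmic}
\State \textbf{Input:} $\ctA,\cB,\cD,\kappa$. If $H\ge1$, output $0$.
\For{each $\omega$ and each column of $\cB$}
\State $\hat x=\clip(\hat\Sigma)^{-1}\hat\gamma$
\EndFor
\State Output the tensor $\hat\cX$ whose Fourier slices have the columns $\hat x$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ls} accumulates its sums in one pass with $O(\ell(\ell+q)n)$ memory. It then performs $n$ eigendecompositions of size $\ell$.

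\begin{theorem}\label{thm:ls}
For all $m,\ell,q,n$ and every fixed mask $\cD$,
\[
\Risk\asymp\min\{1,H\}=\min\Big\{1,\ \max_k\sum_{j,s}\frac1{(\cD^T*\cD)_{jks}}\Big\},
\]
and Algorithm~\ref{alg:ls} attains this bound.
\end{theorem}

Consistency supplies the extra equation $\beta=x^*\Sigma x$, which can stand in for the poorly known entry $\Sigma_{00}$. Let $L=[\ell]\setminus\{0\}$, let $\Sigma_L$ be the corresponding principal submatrix, and let $f=\Sigma_{L0}$. Define
\[
u=\Sigma_L^{-1}f,\quad v=\Sigma_L^{-1}\gamma_L,\quad \sigma=\Sigma_{00}-f^*u,\quad c=\gamma_0-f^*v,\quad d=\beta-\gamma_L^*v .
\]
Here $\|u\|\le\kappa^2$ and $\sigma=1/(\Sigma^{-1})_{00}\in[\kappa^{-1},\kappa]$. Eliminating $x_L$ from $\Sigma x=\gamma$ and $\beta=\gamma^*x$ gives
\begin{equation}\label{eq:schur}
x_L=v-ux_0,\qquad c=\sigma x_0,\qquad d=\sigma|x_0|^2 .
\end{equation}
So $\sigma$ can be estimated from its definition or from the identity $\sigma d=|c|^2$. The second route is accurate when $d$ is large, and an error in $\sigma$ is harmless when $d$ is small. Algorithm~\ref{alg:cons} switches between the two.

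\begin{algorithm}[ht]
\caption{Consistent systems from lagged counts}\label{alg:cons}
\begin{algorithmic}
\State \textbf{Input:} $\ctA,\cB,\cD,\kappa$. If $H_0\ge1$, output $0$.
\State $\varepsilon_\sigma=\sqrt{h_{00}+H_0}$,\quad $\varepsilon_d=\sqrt g+H_0$,\quad $\tau=\varepsilon_d/\varepsilon_\sigma$
\For{each $\omega$ and each column of $\cB$}
\State $M=\clip(\hat\Sigma_L)$,\quad $\hat f=\hat\Sigma_{L0}$,\quad $\hat v=M^{-1}\hat\gamma_L$
\State $\hat u=$ projection of $M^{-1}\hat f$ onto the ball of radius $\kappa^2$
\State $\hat\sigma=\hat\Sigma_{00}-\hat f^*\hat u$,\quad $\hat c=\hat\gamma_0-\hat f^*\hat v$,\quad $\hat d=\hat\beta-\hat\gamma_L^*\hat v$
\State $\check\sigma=$ projection onto $[\kappa^{-1},\kappa]$ of $\hat\sigma$ if $\hat d\le\tau\hat\beta$, and of $|\hat c|^2/\hat d$ otherwise
\State $\hat x_0=\hat c/\check\sigma$,\quad $\hat x_L=\hat v-\hat u\hat x_0$
\EndFor
\State Output the tensor $\hat\cX$ whose Fourier slices have the columns $\hat x$.
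\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cons}
Let $\ell\ge2$. For every fixed mask, Algorithm~\ref{alg:cons} gives $\Risk_0\lesssim\min\{1,H_0\}$. If every row misses at least a fraction $\eta\ge2/\ell$ of its entries, then also
\[
\Risk_0\gtrsim\eta^3\min\{1,H_0\}.
\]
\end{theorem}

The lower bound needs some such condition, since $\ell$ complete Gaussian rows determine $\cX_\star$ exactly. For a fixed missing data model we can dispense with it. Call a pair $(j,k)$ \emph{covered} by $\mu$ if, for every lag $s$, some mask in the support of $\mu$ reveals the positions $(j,t)$ and $(k,t+s)$ for some $t$.

\begin{theorem}\label{thm:class}
Let $\ell\ge2$ and let $\mu$ be any missing data model. If complete rows have positive probability, then $\Risk_0\le C_1e^{-c_1m}$. Otherwise exactly one of the following holds.
\begin{enumerate}
\item[(a)] All pairs are covered. Then $\Risk_0\asymp1/m$.
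\item[(b)] The only uncovered pair is a pair $(k,k)$, and some mask in the support completely reveals all tubes other than the $k$th. Then $\Risk_0\asymp1/m$.
\item[(c)] The only uncovered pair is a pair $(k,k)$, and there is no such mask. Then $\Risk_0\asymp1/\sqrt m$.
\item[(d)] A pair $(j,k)$ with $j\ne k$ is uncovered, or two pairs $(j,j)$ and $(k,k)$ are. Then $\Risk_0\asymp1$.
\end{enumerate}
In cases (b), (c) and (d), $\Risk\asymp1$. All constants here depend only on $\mu$ and $\kappa$.
\end{theorem}

Cases (b) and (c) are specific to tensors. If $n=1$ and $(k,k)$ is uncovered, then column $k$ is never seen, and we are in case (d).

The next corollary returns to the models of~\cite{MNX}. Its constants depend only on $\kappa$.

\begin{corollary}\label{cor:three}
In the uniform, column block and frontal slice models with $\ell\ge2$ and $K\ge2$,
\[
\Risk\asymp\min\Big\{1,\frac{\ell}{mp^2}\Big\}.
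\]
The same holds for $\Risk_0$ if $p\le1/2$, $\ell\ge8$ and $m\le\frac12e^{K/8}$.
\end{corollary}

For comparison, take standard Gaussian $\cA$ and a domain of radius one in~\cite[Theorem 2]{MNX}. The strong convexity parameter there is of order $n$, and the constant $G_\star$ is of order $\ell^2n^4/p^3$. Contraction within $m$ steps needs a step size $\gtrsim1/(mn)$, so the horizon in that theorem is at least of order $\ell^2n^2/(mp^3)$.

\section{Proofs of the Error Bounds}\label{sec:proofs}

\subsection{Upper Bounds}

By Parseval's identity, $\|\hat\cX-\cX_\star\|^2=\frac1n\sum\|\hat x-x\|^2$ and $\frac1n\sum\beta\le1$, where both sums run over frequencies and columns. It therefore suffices to bound $\E\|\hat x-x\|^2$ by $\beta$ times the claimed rate. If $\beta=0$, then $\hat x=x=0$. Otherwise we may take $\beta=1$, because both algorithms commute with positive scalings of the $b_i$. Then $\|x\|,\|\gamma\|\lesssim1$.

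Let $W=\hat\Sigma-\Sigma$. The usual analysis bounds the operator norm of $W$, which can cost a logarithm when the variances of the entries are uneven. The next lemma needs only the action of $W$ on fixed vectors. It rests on the integral solution of a Sylvester equation, as in~\cite[Section VII.2]{Bhatia}.

\begin{lemma}\label{lem:clip}
Let $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and let $W$ be a random Hermitian matrix with $\|Wz\|_4\le w\|z\|$ for every fixed $z$. Put $C=\clip(\Sigma+W)-(\Sigma+W)$. Then, for every fixed $z$,
\[
\|Cz\|_4\lesssim w\|z\|,\qquad \|z^*Cz\|_2\lesssim w^2\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Let $T=\Sigma-\frac1{2\kappa}I\succeq\frac1{2\kappa}I$. Then $C\succeq0$ is the negative part of $T+W$. If $P$ is the orthogonal projection onto the range of $C$, then $P(T+W)=-C=-CP$. Hence
\[
\frac{d}{dt}\,e^{-tC}Pe^{-tT}=e^{-tC}PWe^{-tT},\qquad\text{and so}\qquad P=-\int_0^\infty e^{-tC}PWe^{-tT}\,dt .
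\]
The vector $e^{-tT}z$ is not random, and $\|e^{-tC}P\|\le1$. Minkowski's inequality gives
\[
\|Pz\|_4\le\int_0^\infty w\,e^{-t/(2\kappa)}\|z\|\,dt=2\kappa w\|z\|.
\]
Now $Cz=-PTz-PWz$ yields $\|Cz\|_4\le(2\kappa^2+1)w\|z\|$. The second bound follows from $z^*Cz=(Pz)^*Cz$ and H\"older's inequality.
\end{proof}

We will also use $\|\xi\|_4^2\le\sum_j\|\xi_j\|_4^2$, which holds for any random vector by the triangle inequality in $L^2$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ls}]
We may assume $H<1$, so that all $h_{jk}<1$. Lemma~\ref{lem:mom} gives
\[
\|Wz\|_4^2\lesssim\sum_{j,k}h_{jk}|z_k|^2\le H\|z\|^2,\qquad \|\hat\gamma-\gamma\|_4^2\lesssim\sum_jh_{j0}\le H .
\]
With $C$ as in Lemma~\ref{lem:clip},
\begin{equation}\label{eq:lserr}
\hat x-x=\clip(\hat\Sigma)^{-1}\big(\hat\gamma-\gamma-Wx-Cx\big).
\end{equation}
The inverse has norm at most $2\kappa$, so $\|\hat x-x\|_4\lesssim\sqrt H$.
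\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cons}]
Assume $H_0<1$. For $j\ne0$ we have $h_{jj}\le\sqrt{h_{00}g}\le H_0$. Thus every $h_{jk}$ other than $h_{00}$ is at most $H_0$, and in particular $g\le H_0$. Once $h_{00}$ is omitted, every column of $(h_{jk})$ has sum at most $2H_0$.

\emph{Step 1: first-order errors.} Lemma~\ref{lem:mom} gives $\|\hat f-f\|_4\lesssim\sqrt{H_0}$ and $\|W_Lz\|_4\lesssim\sqrt{H_0}\|z\|$. It also gives $\|\hat\gamma-\gamma\|_4^2\lesssim\sum_jh_{j1}\le2H_0$. Let $C=M-\hat\Sigma_L$ and $\rho=\hat\gamma_L-Mv$. Arguing as in~\eqref{eq:lserr}, and using that projection onto a ball containing $u$ does not increase the distance to $u$, we get
\[
\|\rho\|_4+\|\hat v-v\|_4+\|\hat u-u\|_4\lesssim\sqrt{H_0}.
\]
Put $e_c=|\hat c-c|$, $e_\sigma=\min\{1,|\hat\sigma-\sigma|\}$ and $e_d=|\hat d-d|$. Expanding the products $\hat f^*\hat v$ and $\hat f^*\hat u$ and applying H\"older's inequality,
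\begin{equation}\label{eq:ec}
\|e_c\|_2\lesssim\sqrt{H_0},\qquad \|e_\sigma\|_2\lesssim\varepsilon_\sigma .
\end{equation}
For $e_\sigma$ we used $\|W_{00}\|_2\lesssim\sqrt{h_{00}}$ if $h_{00}<1$, and $e_\sigma\le1$ if $h_{00}=1$.

\emph{Step 2: the error in $d$.} Completing the square in $\hat\gamma_L^*M^{-1}\hat\gamma_L$ gives the identity
\[
\hat d-d=(\hat\beta-1)-2\operatorname{Re}v^*(\hat\gamma_L-\gamma_L)+v^*W_Lv+v^*Cv-\rho^*M^{-1}\rho .
\]
The first three terms involve only indices in $L$, so Lemma~\ref{lem:mom} bounds their $L^2$ norms by a multiple of $\sqrt g$. The last two have $L^2$ norm $\lesssim H_0$, by Lemma~\ref{lem:clip} and Step 1. Therefore
\begin{equation}\label{eq:ed}
\|e_d\|_2\lesssim\varepsilon_d,\qquad\text{and}\qquad \varepsilon_\sigma\varepsilon_d\le\sqrt{h_{00}g}+\sqrt{H_0g}+\sqrt2H_0\le4H_0 .
\end{equation}

\emph{Step 3: the switch.} Let $\chi=|\check\sigma-\sigma|\le\kappa$. By~\eqref{eq:schur},
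\[
\hat x_0-x_0=\frac{\hat c-c}{\check\sigma}+c\Big(\frac1{\check\sigma}-\frac1\sigma\Big),\qquad
\hat x_L-x_L=(\hat v-v)-\hat u(\hat x_0-x_0)-(\hat u-u)x_0 .
\]
Since $|c|^2=\sigma d$ and $\|\hat u\|\le\kappa^2$, Step 1 gives
\begin{equation}\label{eq:reduce}
\E\|\hat x-x\|^2\lesssim\E\big[e_c^2+\|\hat u-u\|^2+\|\hat v-v\|^2\big]+\E[d\chi^2]\lesssim H_0+\E[d\chi^2].
\end{equation}
We always have $d\chi^2\le\kappa^2$. By Chebyshev's inequality, the event $\hat\beta\notin[1/2,2]$ has probability $\lesssim1/m\le H_0$, so we may work on its complement.

If $\hat d\le\tau\hat\beta$, then $d\le2\tau+e_d$ and $\chi\le\kappa e_\sigma$. Hence $d\chi^2\lesssim\tau e_\sigma^2+e_de_\sigma$. If $\hat d>\tau\hat\beta$, then $\hat d>\tau/2$, and Lemma~\ref{lem:reverse} gives $d\chi^2\lesssim e_c^2+e_d^2/\tau$. Taking expectations and using~\eqref{eq:ec} and~\eqref{eq:ed},
\[
\E[d\chi^2]\lesssim H_0+\tau\varepsilon_\sigma^2+\varepsilon_d\varepsilon_\sigma+\varepsilon_d^2/\tau=H_0+3\varepsilon_\sigma\varepsilon_d\lesssim H_0 .\qedhere
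\]
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

In this subsection the mask may be random. In that case $\cN$ stands for $\E[\cD^T*\cD]$, and $h_{jk}$ is computed from it.

We use Assouad's lemma in the following form, which comes from testing each sign separately and applying Pinsker's inequality~\cite[Chapter 2]{Tsy}. Suppose that laws of the observations are indexed by signs $(\pm)_{j\in J}$. Suppose that the $j$th coordinate of the parameter depends only on the $j$th sign and changes by $a_j$ when it flips, and that laws differing in one sign have Kullback--Leibler divergence at most $1/2$. Then every estimator has worst-case squared error $\gtrsim\sum_ja_j^2$.

The hard instances put the whole solution at the frequency $\omega=1$, and spread each change of covariance over the lags where it is least visible. For each pair $(j,k)$, let $\varphi_{jk}$ be the probability vector on $[n]$ proportional to $(1/\cN_{jks})_s$. If some of these counts vanish, let $\varphi_{jk}$ be uniform on the lags where they do. Then
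\begin{equation}\label{eq:profile}
\varphi_{kj}(-s)=\varphi_{jk}(s),\qquad \sum_s\cN_{jks}\,\varphi_{jk}(s)^2\le\frac1{h_{jk}} .
\end{equation}

Take a real symmetric $\ell\times\ell$ matrix $\Delta$ with $\|\Delta\|_F\le1/2$, and put
\[
\cS_{jks}=\mathbf 1\{j=k,\ s=0\}+\Delta_{jk}\varphi_{jk}(s).
\]
Then $\cS(1)=I+\Delta$. Since each $\varphi_{jk}$ is a probability vector, $\|\cS(\omega)-I\|\le\|\Delta\|_F\le1/2$ for every $\omega$. Let $\cA_{i::}$ be centered Gaussian with $\E[\cA_{ijt}\cA_{ik(t+s)}]=\cS_{jks}$.

We reuse the letters $\gamma,\beta,x,b_i$ for real quantities at this frequency. Take $\gamma\in\R^\ell$ with $\|\gamma\|\le2$, let $x=(I+\Delta)^{-1}\gamma$, and take $\beta\in[\gamma^Tx,9]$. With $\nu^2=\beta-\gamma^Tx$ and independent standard normal $\xi_i$, define
\[
b_i=\frac1{\sqrt n}\sum_{j,t}x_j\cA_{ijt}+\nu\xi_i,\qquad \cB_{i0s}=\frac{b_i}3\quad(s\in[n]),
\]
and set the other columns of $\cB$ to zero. Call this law $P(\Delta,\gamma,\beta)$. It satisfies both assumptions and the normalization, and
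\begin{equation}\label{eq:cross}
\E[\cA_{ijt}b_i]=\gamma_j/\sqrt n,\qquad \E b_i^2=\beta .
\end{equation}
It is consistent when $\nu=0$. Its solution has entries $(\cX_\star)_{j0s}=x_j/(3\sqrt n)$ and is zero elsewhere, so it suffices to prove lower bounds for estimating $x$.

Say that the law is \emph{$\theta$-hidden}, where $0<\theta\le1$, if almost surely
\[
\nu^2+\frac1n\sum_{j,t}(1-\cD_{ijt})\,x_j^2\ge\theta\qquad\text{for every row } i.
\]
By Lemma~\ref{lem:kl}, if $P(\Delta,\gamma,\beta)$ and $P(\Delta',\gamma,\beta)$ are both $\theta$-hidden, then the laws of the observations satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\lesssim\theta^{-2}\sum_{j,k}\frac{(\Delta_{jk}-\Delta'_{jk})^2}{h_{jk}} .
\end{equation}
We give three families, in each of which $\gamma$ and $\beta$ are constant. Each has an amplitude $\alpha\le1/4$. If its members are $\theta$-hidden and $\alpha$ is a small constant multiple of $\theta$, then~\eqref{eq:kl} bounds the relevant divergences by $1/2$.

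\medskip
\emph{Family I (off-diagonal entries).} Fix $k$ and a set $J\subseteq[\ell]\setminus\{k\}$, and let $H_J=\sum_{j\in J}h_{jk}$. Let $\delta$ be supported on $J$, with
\[
\delta_j=\pm\alpha\sqrt{h_{jk}/\max\{1,H_J\}},\qquad \Delta=-(\delta e_k^T+e_k\delta^T).
\]
Take $\gamma_k=1$, $\gamma_J=0$, and $\gamma_j=\ell^{-1/2}$ elsewhere. Solving $(I+\Delta)x=\gamma$ gives
\[
x_k=\frac1{1-\|\delta\|^2},\qquad x_J=x_k\delta_J,\qquad x_j=\ell^{-1/2}\ \text{ elsewhere}.
\]
So $\gamma^Tx$ does not depend on the signs, and we may take $\nu=0$ throughout or $\nu=1$ throughout. Flipping one sign makes the sum in~\eqref{eq:kl} at most $8\alpha^2$. The resulting lower bound is of order
\begin{equation}\label{eq:I}
\|\delta\|^2=\alpha^2\min\{1,H_J\}.
\end{equation}

\emph{Family II (a diagonal entry, offset by noise).} Take $\gamma=e_k$ and $\beta=2$. Compare $\Delta=0$ with $\Delta'=ae_ke_k^T$, where $a=\alpha\sqrt{h_{kk}}$. Both laws have $\nu\ge1$, and the sum in~\eqref{eq:kl} is $\alpha^2$. The values of $x_k$ differ by $a/(1+a)$, so the lower bound is of order
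\begin{equation}\label{eq:II}
\alpha^2h_{kk}.
\end{equation}

\emph{Family III (a diagonal entry, offset by another entry).} Let $j,k\ne0$, possibly equal, satisfy $h_{jk}\le h_{00}$. Put $a=\alpha\sqrt{h_{00}}$ and $\epsilon=(h_{jk}/h_{00})^{1/4}\le1$. Take $\gamma_0=\epsilon$, $\gamma_j=\gamma_k=1$, all other coordinates equal to $\ell^{-1/2}$, and $\beta=\|\gamma\|^2$. The first law has $\Delta=0$, so it is consistent with $x=\gamma$. The second has $\Delta'_{00}=a$, $\Delta'_{jk}=\Delta'_{kj}=-a'$ and no other nonzero entries. Its solution has
\[
x'_0=\frac\epsilon{1+a},\qquad x'_j=x'_k=\frac1{1-a'},
\]
and agrees with $\gamma$ elsewhere. Choose $a'\in[0,1)$ so that
\[
|\{j,k\}|\,\frac{a'}{1-a'}=\frac{\epsilon^2a}{1+a}.
\]
Then $\gamma^Tx'=\beta$, so the second law is consistent too. Moreover $a'\le\epsilon^2a=\alpha\sqrt{h_{jk}}$, so the sum in~\eqref{eq:kl} is at most $3\alpha^2$. The lower bound is of order
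\begin{equation}\label{eq:III}
(x_0-x_0')^2\asymp\epsilon^2a^2=\alpha^2\sqrt{h_{00}h_{jk}} .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ls}]
Choose $k$ attaining $H$. Use Family I with $J=[\ell]\setminus\{k\}$ and $\nu=1$, and use Family II. All these laws are $1$-hidden. By~\eqref{eq:I} and~\eqref{eq:II}, $\Risk\gtrsim\min\{1,H_J\}+h_{kk}\ge\min\{1,H\}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cons}]
Fix $k$, and let $J$ index the $\lfloor\eta\ell/2\rfloor\ge\eta\ell/4$ largest values $h_{jk}$ with $j\ne k$. Then $H_J\ge\frac\eta4\sum_{j\ne k}h_{jk}$. Use Family I with $\nu=0$. Every row misses at least $\eta\ell n/2$ entries in tubes outside $J$, and there $x_j^2\ge1/\ell$. So the laws are $(\eta/2)$-hidden, and~\eqref{eq:I} gives
\begin{equation}\label{eq:off}
\Risk_0\gtrsim\eta^3\min\Big\{1,\ \max_k\sum_{j\ne k}h_{jk}\Big\}.
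\end{equation}
Now let $(j,k)$ attain $g$. If $g>h_{00}$, then $j\ne k$ and $\sqrt{h_{00}g}\le h_{jk}$, so~\eqref{eq:off} already suffices. Otherwise use Family III. Every row misses at least $(\eta\ell-1)n\ge\eta\ell n/2$ entries outside tube $0$, so both laws are $(\eta/2)$-hidden. Then~\eqref{eq:III} gives $\Risk_0\gtrsim\eta^2\sqrt{h_{00}g}$.
\end{proof}

\subsection{Missing Data Models}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Constants in this proof may depend on $\mu$, and hence on $\ell$ and $n$.

\emph{Complete rows.} For a unit vector $z$, the assumptions give $\E|y_iz|^2\gtrsim1$ and $\E|y_iz|^4\lesssim1$. By the Cauchy--Schwarz inequality, $\mathbb P(y_iz\ne0)\gtrsim1$. Suppose complete rows have positive probability. As long as the vectors $y_i$ of the earlier complete rows fail to span $\mathbb C^{1\times\ell}$, the next row is complete and enlarges their span with probability $\gtrsim1$. So they span at all $n$ frequencies, except with exponentially small probability. Solve exactly when they do, and output $0$ otherwise. From now on, assume that no mask in the support is complete.

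\emph{Upper bounds.} By the Chernoff bound, outside an exponentially unlikely event, every mask in the support occurs in $\gtrsim m$ rows. On the exceptional event output $0$. Off it, condition on the mask. Then $h_{jk}\lesssim1/m$ for all covered pairs. Theorem~\ref{thm:ls} settles (a), Theorem~\ref{thm:cons} settles (c), and (d) is trivial.

In case (b), let the uncovered pair be $(0,0)$, and assume $m$ is large. Step 1 in the proof of Theorem~\ref{thm:cons} bounds $\hat u,\hat v,\hat c$ using only the column sums of $(h_{jk})$ without $h_{00}$. So their mean squared errors are $\lesssim1/m$. Let $F$ be the set of rows in which all tubes in $L$ are complete. Replace $\hat d$ by
\[
d'=\min_w\frac1{|F|}\sum_{i\in F}|b_i-(y_i)_Lw|^2,
\]
and always take $\check\sigma$ to be the projection of $|\hat c|^2/d'$, as in Lemma~\ref{lem:reverse}. Let $\Sigma'=\frac1{|F|}\sum_{i\in F}y_i^*y_i$. Since $b_i=y_ix$,
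\[
d'=|x_0|^2\min_{z_0=1}z^*\Sigma'z,\qquad d=|x_0|^2\min_{z_0=1}z^*\Sigma z .
\]
The two quadratic forms differ by a relative error of at most $\kappa\|\Sigma'-\Sigma\|$, so $|d'-d|\le\kappa\|\Sigma'-\Sigma\|\,d$. Assumption~\ref{as:mom} gives $\E\|\Sigma'-\Sigma\|^2\lesssim1/|F|\lesssim1/m$. Lemma~\ref{lem:reverse} now yields $\E[d\chi^2]\lesssim1/m$, and the first inequality of~\eqref{eq:reduce} finishes case (b).

\emph{Lower bounds.} With expected counts, $h_{jk}\asymp1/m$ for covered pairs and $h_{jk}=1$ for uncovered pairs.

For (a) and (b), compare the consistent laws $P(0,x,\|x\|^2)$ for $x=\ell^{-1/2}\mathbf 1$ and for $x=(1+\alpha m^{-1/2})\ell^{-1/2}\mathbf 1$. Every row misses an entry, so both are $1/(\ell n)$-hidden. The covariance matrices of an observed row differ by $O(\alpha m^{-1/2})$ in Frobenius norm. By~\eqref{eq:gausskl}, the total divergence is $O(\alpha^2)$. Taking $\alpha$ small gives $\Risk_0\gtrsim1/m$.

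For (c), use Family III with $j=k=1$ and $h_{00}=1$. Every row misses an entry outside tube $0$, so the laws are $1/(\ell n)$-hidden. Then~\eqref{eq:III} gives $\Risk_0\gtrsim m^{-1/2}$.

For (d), use Family I with $J=\{j\}$ and $\nu=0$ if $(j,k)$ is uncovered and $j\ne k$. If two diagonal pairs are uncovered, call them $(0,0)$ and $(1,1)$ and use Family III with $j=k=1$. In both cases the two laws differ only at uncovered pairs. By the last statement of Lemma~\ref{lem:kl}, the observations have identical distributions, while the solutions are a constant distance apart. The same argument with Family II gives $\Risk\gtrsim1$ in (b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Put $r=mp^2$. For the upper bound we may assume $r\ge\ell$.

In the column block model, $\cN_{jks}/n$ does not depend on $s$ and is binomial with mean at least $r$. So all counts are at least $nr/2$, except with probability $\ell^2e^{-r/8}$.

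In the other two models, fix $i,j,k,s$. Each of the $n$ products $\cD_{ijt}\cD_{ik(t+s)}$ shares a block with at most two of the others. Hence at least $n/3$ of them are independent, each with mean at least $p^2$. So all counts are at least $nr/6$, except with probability $\ell^2ne^{-nr/24}$.

Since $\ell\le r$, both exceptional probabilities are $O(1/r)$. Off the exceptional event, $H\le6\ell/r$. Applying Theorem~\ref{thm:ls} conditionally on the mask gives $\Risk_0\le\Risk\lesssim\ell/r$.

For the lower bound, fix $k$. In each model there are at least $\ell/2$ indices $j\ne k$ for which $\E\cN_{jks}=nr$ holds for at least $n/2$ lags. Therefore $\sum_{j\ne k}h_{jk}\gtrsim\min\{1,\ell/r\}$, and Family I bounds $\Risk$ from below.

Finally, let $p\le1/2$ and $m\le\frac12e^{K/8}$. By Hoeffding's inequality, with probability at least $1/2$ every row misses at least a quarter of its entries. Conditioning on this event at most doubles the expected counts. Apply~\eqref{eq:off} to the conditioned mask, with $\eta=1/4$.
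\end{proof}

\section{Examples and Extensions}\label{sec:examples}

\subsection{Good and Bad Masks}

\textbf{No fixed mask beats the random ones.} Suppose every row reveals at most $p\ell n$ entries. Then $\sum_{j,k,s}\cN_{jks}\le m(p\ell n)^2$. If $H<1$, the Cauchy--Schwarz inequality gives
\[
H\ge\frac1\ell\sum_{j,k,s}\frac1{\cN_{jks}}\ge\frac{(\ell^2n)^2}{\ell\,m(p\ell n)^2}=\frac\ell{mp^2}.
\]
So every such mask has $\Risk\gtrsim\min\{1,\ell/(mp^2)\}$.

\textbf{Almost all frontal slices may be absent.} Let $n=r^2+r+1$ with $r$ a prime power. There is a set of $r+1$ residues modulo $n$ in which every nonzero difference occurs exactly once~\cite{Singer}. Reveal these frontal slices of $\cA$ and nothing else. Then $\cN_{jks}=m$ for $s\ne0$ and $\cN_{jk0}=m(r+1)$, so $\Risk\asymp\min\{1,\ell n/m\}$. This is optimal for the observed fraction $p\asymp n^{-1/2}$.

\textbf{Half of them may not suffice.} Let $n$ be even and $\ell\ge2$. Revealing the even frontal slices leaves all odd lags unseen, and revealing the first $n/2$ slices leaves the lag $n/2$ unseen. Both masks fall under Theorem~\ref{thm:class}(d), however large $m$ is.

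\textbf{One slow sensor.} Let $\ell\ge3$ and $n\ge2$. In each row reveal two entries, chosen uniformly subject to their not both lying in tube $0$. This model falls under Theorem~\ref{thm:class}(c). The least squares solution cannot be recovered, but consistent systems can be solved with optimal squared error of order $m^{-1/2}$.

\subsection{Rows that Are Not Stationary}\label{sec:shift}

Suppose that $\mu$ is invariant under cyclic shifts of the frontal slices, as the three models of~\cite{MNX} are. Apply an independent uniform cyclic shift to each triple $(\ctA_{i::},\cB_{i::},\cD_{i::})$. This preserves $\cS$, $\cG$, $\cX_\star$ and consistency. The shifted rows are stationary, and the shifted masks still have law $\mu$ and are independent of them.

Our upper bounds therefore apply to any row distribution with finite eighth moments and invertible matrices $\cS(\omega)$, with $\kappa$ computed from the shifted law. This includes rows sampled from a fixed tensor with redrawn masks and a strongly convex objective, as in~\cite{MNX}. The resulting $\kappa$ may depend on the dimensions.

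\subsection{Other Tensor Products}

Let $U$ be a real orthogonal matrix, such as the orthonormal cosine transform, with columns $u_\omega$, $\omega\in[n]$. Redefine $\cT(\omega)=\sqrt n\sum_s\cT_{::s}u_\omega(s)$, and define the product and the transpose slice by slice in this domain~\cite{KKA}. In Assumption~\ref{as:stat}, replace stationarity by $\E[\cZ(\omega)^T\cZ(\omega')]=0$ for $\omega\ne\omega'$. Let $D_{ij}$ be the diagonal matrix formed from the tube $\cD_{ij:}$, and put
\[
N_{jk}=\sum_i(U^TD_{ij}U)\circ(U^TD_{ik}U),\qquad h_{jk}(\omega)=(N_{jk}^{-1})_{\omega\omega},\qquad H_U=\max_{k,\omega}\sum_jh_{jk}(\omega).
\]
Set $H_U=\infty$ if some $N_{jk}$ is singular.

\begin{theorem}\label{thm:transform}
For every orthogonal $U$ and every fixed mask, $\Risk\asymp\min\{1,H_U\}$.
\end{theorem}

\begin{proof}
For $\phi\in\R^n$ write $T_\phi=U\operatorname{diag}(\phi)U^T$. The matrix of cross moments of tubes $j$ and $k$ is $T_\psi$, where $\psi(\omega)=\cS(\omega)_{jk}$. For all $\phi,\psi$,
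\begin{equation}\label{eq:form}
\sum_i\langle D_{ij}T_\phi D_{ik},\,D_{ij}T_\psi D_{ik}\rangle=\phi^TN_{jk}\psi .
\end{equation}

For the upper bound assume $H_U<1$. Fix $\omega$, view the tubes $\ctA_{ij:}$ as column vectors, and set
\[
\hat\Sigma_{jk}=\sum_i\ctA_{ij:}^T\,T_{N_{jk}^{-1}e_\omega}\,\ctA_{ik:},\qquad
\hat\gamma_j=\frac1{m_j}\sum_i(u_\omega^T\ctA_{ij:})\,b_i,\qquad m_j=\sum_iu_\omega^TD_{ij}u_\omega .
\]
By~\eqref{eq:form}, $\hat\Sigma_{jk}$ is unbiased and its squared coefficients sum to $h_{jk}(\omega)$. Since $\E[\cA_{ij:}b_i]=\gamma_ju_\omega$, the estimate $\hat\gamma_j$ is unbiased too. Its squared coefficients sum to $1/m_j\le1/(N_{jk})_{\omega\omega}\le h_{jk}(\omega)$. These are the only properties of the estimates used in Lemma~\ref{lem:mom} and~\eqref{eq:lserr}, so the upper bound follows as before.

For the lower bound, suppose first that $H_U<\infty$, and let $(k,\omega)$ attain it. In Section~\ref{sec:lower}, replace the unit tube $n^{-1/2}\mathbf 1$ by $u_\omega$ in the definitions of $b_i$, $\cB$ and $\cX_\star$. Take
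\[
\cS(\omega')_{jk}=\mathbf 1\{j=k\}+\Delta_{jk}\phi_{jk}(\omega'),\qquad \phi_{jk}=N_{jk}^{-1}e_\omega/h_{jk}(\omega).
\]
Then $\phi_{jk}(\omega)=1$ and $\phi_{jk}^TN_{jk}\phi_{jk}=1/h_{jk}(\omega)$. With~\eqref{eq:form} in place of~\eqref{eq:profile}, the proof of Lemma~\ref{lem:kl} gives~\eqref{eq:kl} with $\theta=1$ for laws with $\nu\ge1$.

Use Families I and II with $\Delta_{jk}^2=\alpha^2h_{jk}(\omega)/\max\{1,H_U\}$ for the perturbed entries. Since $N_{jk}^{-1}$ is positive definite, $\phi_{jk}(\omega')^2\le h_{jk}(\omega')/h_{jk}(\omega)$. Hence $\|\cS(\omega')-I\|_F^2\le2\alpha^2$ at every $\omega'$, and the laws are admissible. The two lower bounds add up to a multiple of $\min\{1,H_U\}$.

If some $N_{jk}$ is singular, take a null vector $\phi_{jk}$, scaled so that $\phi_{jk}(\omega)=\max_{\omega'}|\phi_{jk}(\omega')|=1$ for some $\omega$. Perturb that single pair with $|\Delta_{jk}|=\alpha$, using Family I if $j\ne k$ and Family II if $j=k$. By~\eqref{eq:form} the observations have identical laws, so $\Risk\gtrsim1$.
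\end{proof}

\section{Conclusion}

We have shown that the tensor $\cD^T*\cD$ determines the optimal least squares error under every mask. We have also sorted all missing data models into four rates for consistent systems. The upper bounds rest on a perturbation lemma that avoids operator norms. The lower bounds concentrate the solution at one frequency and hide changes of the covariance in rarely observed lags.

Some questions remain. We have not optimized the dependence on $\kappa$, which the algorithms take as an input. For consistent systems whose rows are almost complete, we determine the rate in $m$ but not its dependence on the dimensions. The lower bounds are worst-case statements, and particular solutions may be easier to find. Finally, our masks are independent of the data. Without that independence, exponentially many rows can be necessary~\cite{CKK}.

\section{Appendix}

Lemma~\ref{lem:mom} bounds the errors of the moment estimates, Lemma~\ref{lem:reverse} controls the second estimate of $\sigma$, and Lemma~\ref{lem:kl} bounds the divergence between hard instances.

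\begin{lemma}\label{lem:mom}
Fix the mask, let $\beta=1$, and put $m_j=\cN_{jj0}/n$. If $h_{jk}<1$, then $1/m\le1/m_j\le h_{jk}$. Moreover, for complex numbers $z_{jk}$ that vanish when $h_{jk}=1$, and $z_j$ that vanish when $m_j=0$,
\[
\Big\|\sum_{j,k}z_{jk}W_{jk}\Big\|_4^2\lesssim\sum_{j,k}|z_{jk}|^2h_{jk},\qquad
\Big\|\sum_jz_j(\hat\gamma_j-\gamma_j)\Big\|_4^2\lesssim\sum_j\frac{|z_j|^2}{m_j},\qquad
\|\hat\beta-1\|_4^2\lesssim\frac1m .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\cN_{jks}\le\cN_{jj0}\le mn$.

Let $\zeta_i$ list the entries of $\cA_{i::}$ together with $\operatorname{Re}b_i$ and $\operatorname{Im}b_i$. It is a linear image of the row, and its second moment matrix has norm at most $\kappa+1$. Treating real and imaginary parts separately, Assumption~\ref{as:mom} gives $\|\zeta_i^TQ\zeta_i-\E\zeta_i^TQ\zeta_i\|_4\lesssim\|Q\|_F$ for complex $Q$. Independent centered real variables satisfy $\E(\sum_i\xi_i)^4\le3(\sum_i\|\xi_i\|_4^2)^2$. Hence
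\begin{equation}\label{eq:quad}
\Big\|\sum_i\big(\zeta_i^TQ_i\zeta_i-\E\zeta_i^TQ_i\zeta_i\big)\Big\|_4^2\lesssim\sum_i\|Q_i\|_F^2 .
\end{equation}
If $h_{jk}<1$, then all $\cN_{jks}>0$, and
\[
\hat\Sigma_{jk}=\sum_{i,t,s}\frac{\omega^s\,\cD_{ijt}\cD_{ik(t+s)}}{\cN_{jks}}\,\cA_{ijt}\cA_{ik(t+s)}.
\]
If $m_j>0$, then
\[
\hat\gamma_j=\sum_{i,t}\frac{\sqrt n\,\omega^{-t}\,\cD_{ijt}}{\cN_{jj0}}\,\cA_{ijt}\,b_i .
\]
Both are unbiased by stationarity. The squared moduli of their coefficients sum to $\sum_s1/\cN_{jks}=h_{jk}$ and to $1/m_j$, respectively. Different ordered pairs $(j,k)$ occupy disjoint entries of $Q_i$, and so do different indices $j$ in the second formula. Thus~\eqref{eq:quad} gives the first two bounds. It gives the third as well, since the squared coefficients of $\hat\beta$ sum to $2/m$.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $\sigma\in[\kappa^{-1},\kappa]$, $d>0$ and $|c|^2=\sigma d$. Given $\hat c\in\mathbb C$ and $\hat d\ge0$, let $\check\sigma$ be the projection of $|\hat c|^2/\hat d$ onto $[\kappa^{-1},\kappa]$, with $\check\sigma=\kappa$ if $\hat d=0$. Then
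\[
d\,|\check\sigma-\sigma|^2\lesssim|\hat c-c|^2+\frac{|\hat d-d|^2}{\max\{d,\hat d\}} .
\]
\end{lemma}

\begin{proof}
Write $\chi=|\check\sigma-\sigma|\le\kappa$, $e_c=|\hat c-c|$ and $e_d=|\hat d-d|$. If $\hat d<d/2$, then $d\chi^2\le\kappa^2d\le4\kappa^2e_d^2/d$. If $e_c^2\ge d$, then $d\chi^2\le\kappa^2e_c^2$. In the remaining case,
\[
\hat d\,\chi\le\big||\hat c|^2-\sigma\hat d\,\big|\le e_c^2+2|c|e_c+\kappa e_d\lesssim\sqrt d\,e_c+e_d .
\]
Since $d\le2\hat d$, this gives $d\chi^2\lesssim e_c^2+e_d^2/\hat d$. Finally, $\hat d\ge\frac12\max\{d,\hat d\}$.
\end{proof}

\begin{lemma}\label{lem:kl}
If $P(\Delta,\gamma,\beta)$ and $P(\Delta',\gamma,\beta)$ are both $\theta$-hidden, then~\eqref{eq:kl} holds. Whether or not they are hidden, if every pair with $\Delta_{jk}\ne\Delta'_{jk}$ has a lag with $\cN_{jks}=0$, then the two laws of the observations coincide.
\end{lemma}

\begin{proof}
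Condition on the mask. The data in row $i$ amount to the centered Gaussian vector formed by the revealed entries of $\cA_{i::}$ and by $b_i$. Let $\Gamma_i$ and $\Gamma_i'$ be its covariance matrices under the two laws.

Let $\tilde x$ be the restriction of the array $(x_j/\sqrt n)_{j,t}$ to the revealed positions. The covariance matrix of $\cA_{i::}$ is at least $I/2$. So, for a vector $w$ on the revealed positions and a scalar $a$,
\[
(w,a)^T\Gamma_i(w,a)\ge\tfrac12\|w+a\tilde x\|^2+\tfrac12\theta a^2\gtrsim\theta\,(\|w\|^2+a^2),
\]
where the last step uses $\|\tilde x\|\le\|x\|\le4$. The same holds for $\Gamma_i'$. Bounding the divergence by its symmetrization, we find for any two $\theta$-hidden laws that
\begin{equation}\label{eq:gausskl}
\mathrm{KL}\big(N(0,\Gamma_i),N(0,\Gamma_i')\big)\le\tfrac12\operatorname{tr}\big[\Gamma_i^{-1}(\Gamma_i-\Gamma_i')(\Gamma_i')^{-1}(\Gamma_i-\Gamma_i')\big]\lesssim\theta^{-2}\|\Gamma_i-\Gamma_i'\|_F^2 .
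\end{equation}
When $\gamma$ and $\beta$ are shared,~\eqref{eq:cross} shows that the two matrices agree in the row and column of $b_i$. Counting the other entries and averaging over the mask,
\[
\E\sum_i\|\Gamma_i-\Gamma_i'\|_F^2=\sum_{j,k}(\Delta_{jk}-\Delta_{jk}')^2\sum_s\cN_{jks}\,\varphi_{jk}(s)^2 .
\]
The mask has the same law in both cases, and the rows are independent given the mask. So the chain rule and~\eqref{eq:profile} give~\eqref{eq:kl}. Under the hypothesis of the last statement, the right side above is zero by the definition of $\varphi_{jk}$. Then $\Gamma_i=\Gamma_i'$ almost surely for every $i$.
\end{proof}

\end{document}
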